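# Three Rounds of Preference Data Are Necessary and Sufficient for LLM Alignment under Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rényi trust region prevents unbounded inflation of a sub-Weibull reward. It does not tell us how much *true* reward can be gained when the reward must be learned from pairwise comparisons. We determine how many comparisons are needed to compete with every policy within Rényi divergence $\log C$ of a reference model. The answer covers every order $\alpha>1$, every tail parameter $\theta$ and every number of rounds of data collection. For $\theta>1$, one round is optimal up to subpolynomial factors. For $\theta<1$, the cost grows as $C^2$ with one round, $C^{4/3}$ with two rounds and $C$ with three, and further rounds save at most a logarithm. In this regime our upper and lower bounds match up to one logarithmic factor in the budget, the accuracy and the size of the reward class. At $\theta=1$ the exponents vary continuously with the reward scale, and we compute them exactly. The three-round algorithm uses maximum likelihood and a capped $\chi^2$ policy. It applies to any finite reward class and has no exponential dependence on the reward range. Finally, for $\theta<1$, no learner whose output stays in a fixed Rényi trust region achieves any polynomial rate.

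**Keywords:** heavy-tailed rewards, sub-Weibull distributions, Rényi divergence, iterative RLHF, round complexity, minimax rates.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a proxy reward to comparisons and optimizes it near a reference policy. Under heavy tails, a KL constraint cannot keep the proxy reward bounded (Kwa et al., 2024). Zhang et al. (2026a) showed that a Rényi constraint can: a budget of $\log C$ raises a sub-Weibull reward with tail parameter $\theta$ by at most $O(1+\log^{1/\theta}C)$.

That theorem limits how far a given reward can rise. Alignment also needs a guarantee that the learned policy earns a high *gold* reward. Heavy tails obstruct this for a separate reason. Two rare responses with large rewards both beat a typical response almost every time, so comparisons with typical responses do not reveal which is better. The learner must first find suitable opponents, and each such adaptation costs another round of annotation.

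We quantify this obstruction. Let $d$ be the logarithm of the size of the reward class and $\varepsilon$ the target gold regret. The results are as follows.

1. **Three rounds suffice.** For every $\theta$, three rounds and $\widetilde O(dC/\varepsilon^2)$ comparisons give regret $\varepsilon$ against the whole Rényi ball of order two. This follows from an oracle inequality that needs only an integrable reward (Section 3).

2. **The full round hierarchy.** We find the minimax number of comparisons for every number of rounds. For $\theta\le1$, two rounds are polynomially worse than three, and three match a fully sequential learner up to logarithms (Section 4.1).

3. **A transition at sub-exponential tails.** The polynomial gaps vanish for $\theta>1$. At $\theta=1$ they depend on the reward scale through explicit exponents (Table 1).

4. **A fixed trust region cannot be learned efficiently.** For $\theta<1$, a learner confined to a fixed Rényi ball has regret at least $\exp(-K\log^\theta n)$ after $n$ comparisons. This holds even if it competes with a much smaller ball (Section 4.3).

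### Related Work

*Saturation in preference learning.* Standard offline guarantees contain a factor exponential in the reward range (Zhu et al., 2023; Zhan et al., 2024; Huang et al., 2025a). After truncating a reward with $\theta<1$ at level $\log^{1/\theta}n$, this factor exceeds every power of $n$. Xie et al. (2024) asked whether online RLHF can avoid it. Chen et al. (2025) obtained a sample complexity with the eighth power of the range, using a sequential algorithm under a dimension-type condition. Zhang et al. (2026b) address saturation in the leading regret term of dueling bandits with general function classes. Kim et al. (2026) separate on-policy from offline learning and give a two-round design for linear softmax policies. Our bounds depend on coverage and allow arbitrary finite classes. Our lower bounds allow arbitrary designs in every round.

*Rényi regularization.* Our output policy is a capped form of the truncated power policy of Zhang et al. (2026a). Its order-two case is the $\chi^2$ regularization studied by Huang et al. (2025a, 2025b).

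*Parallel comparisons.* The exponents $2$ and $4/3$ also govern deterministic maximum finding in one and two rounds (Valiant, 1975; Häggkvist and Hell, 1980). Randomized selection algorithms use pivots and a final all-pairs tournament to finish in a constant number of rounds (Reischuk, 1985; Braverman et al., 2016). We borrow this pattern. Here, however, a prompt may never repeat, the noise depends on unknown reward gaps, and the loss is measured in reward. Our main technical step is to turn prediction error on three designs into gold regret without estimating large gaps.

### Overview

Section 2 sets up the model. Section 3 gives the algorithm and its guarantee, and Section 4 gives the minimax results. All proofs are in the appendix. The one-round case is the simplest and is included to complete the hierarchy.

| Rounds | $\theta>1$ | $\theta=1$ | $\theta<1$ | Comparisons for $\theta<1$, $\alpha=2$ |
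|---|---|---|---|---|
| $1$ | $1$ | $1+s$ | $2$ | $dC^2/\varepsilon^3$ |
| $2$ | $1$ | $(1+s)^2/(1+2s)$ | $4/3$ | $dC^{4/3}/\varepsilon^{7/3}$ |
| $3$ or more | $1$ | $1$ | $1$ | $dC/\varepsilon^2$ |

*Table 1: Summary of Theorem 5. The middle columns give the exponent of $C$. Here $s=\min\{\sigma,1\}$, where $\sigma$ bounds the $\psi_1$ norm. The last column omits logarithms.*

### Notation

We write $v_+=\max\{v,0\}$, $u\wedge v=\min\{u,v\}$ and $\operatorname{clip}(v)=v_+\wedge1$. For a probability measure $\mu$, we write $\mu_F=\mu(\cdot\mid F)$. The symbols $K$, $c$ and $\lesssim$ involve constants whose dependence is specified in each result.

## 2 Preliminaries on Preference Learning under a Rényi Budget

### 2.1 The model

Prompts $x$ and responses $y$ range over countable sets. Prompts have law $\rho$, and the reference policy $\pi_0(\cdot\mid x)$ has full support. The symbols $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to $x\sim\rho$, $y\sim\pi(\cdot\mid x)$. The unknown gold reward $r$ belongs to a known finite class $\mathcal R$, and $J(\pi)=\mathbb E_\pi r$. Comparisons follow the Bradley–Terry model:
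$$
\mathbb P(y\succ y'\mid x)=\frac1{1+e^{-(r(x,y)-r(x,y'))}} .
$$
Let $L_\pi=\pi/\pi_0$. The learner competes with the Rényi ball
$$
\Pi_\alpha(C)=\{\pi:\mathcal D_\alpha(\rho\otimes\pi\,\|\,\rho\otimes\pi_0)\le\log C\}
=\{\pi:\mathbb E_\pi L_\pi^{\alpha-1}\le C^{\alpha-1}\}.
$$
It contains the prompt-wise trust region of Zhang et al. (2026a). For $\alpha=2$, membership is the usual single-policy concentrability condition.

**Definition 1 ($k$-round learner).** The learner knows $(\rho,\pi_0,\mathcal R)$, may randomize, and receives $n$ independent prompts. In each of $k$ rounds it selects some unused prompts and a pair of responses for each, and then observes their labels. It finally outputs a policy $\hat\pi$. The value $k=\infty$ means that rounds are unlimited.

**Definition 2 (Minimax number of comparisons).** An instance $(\rho,\pi_0,\mathcal R)$ is *admissible* if $\log|\mathcal R|\le d$ and
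$$
\mathbb E_{y\sim\pi_0(\cdot\mid x)}\exp\bigl(|f(x,y)/\sigma|^\theta\bigr)\le2\qquad\text{for all }f\in\mathcal R\text{ and all }x. \tag{1}
$$
Let $n_k$ be the least $n$ such that every admissible instance has a $k$-round learner with
$$
\sup_{\pi\in\Pi_\alpha(C)}J(\pi)-\mathbb EJ(\hat\pi)\le\varepsilon\qquad\text{for every }r\in\mathcal R .
$$

### 2.2 Prediction error

Let $\varphi(v)=\arctan e^{v/2}$. The label probabilities at reward gap $v$ are $\sin^2\varphi(v)$ and $\cos^2\varphi(v)$. Hence the Hellinger affinity between the label laws at gaps $v$ and $v'$ is $\cos(\varphi(v)-\varphi(v'))$. Suppressing the prompt, define
$$
h_f(y,y')=7\,\bigl|\varphi(r(y)-r(y'))-\varphi(f(y)-f(y'))\bigr| .
$$
This is symmetric in $(y,y')$, because $\varphi(-v)=\pi/2-\varphi(v)$.

**Lemma 1 (Crossing a level).** If $f(y)-f(y')\le v$, then
$$
\operatorname{clip}(r(y)-r(y')-v)\le e^{|v|/2}h_f(y,y').
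$$
If also $r(y)-r(y')\ge v+1$, then $h_f^2(y,y')\ge e^{-|v|}$.

The factor depends only on the level $v$. The true and estimated gaps may both be arbitrarily large.

The next lemma is the standard likelihood bound (Zhang, 2006; Agarwal et al., 2020).

**Lemma 2.** Suppose that the $i$th comparison uses a fresh prompt $x_i\sim\rho$ and a pair drawn from $\Lambda_i(\cdot\mid x_i)$, where $\Lambda_i$ depends only on earlier observations. If $\hat r$ maximizes the likelihood of the first $m$ labels over $\mathcal R$, then
$$
\mathbb E\sum_{i\le m}\int h_{\hat r}^2\,d(\rho\otimes\Lambda_i)\le147\log|\mathcal R| .
$$

## 3 Gold-Reward Guarantees in Three Rounds

For $s\in(0,1]$, define
$$
\kappa_1=j_1=1+s,\qquad \kappa_2=\frac{(1+s)^2}{1+2s},\quad j_2=1,\qquad \kappa_k=j_k=1\quad(k\ge3).
$$
With $\beta=s/(1+2s)$, we have
$$
\kappa_2=1+s\beta=(1-\beta)(1+s)=1+(s-\beta)/2. \tag{2}
$$
In this section $k\in\{1,2,3\}$, $\kappa=\kappa_k$ and $j=j_k$. The choice $s=1$ requires no tail condition. When $s<1$ and $k\le2$, we assume
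$$
\mathbb E_{y\sim\pi_0(\cdot\mid x)}e^{|r(x,y)|/s}\le B\qquad\text{for all }x. \tag{3}
$$
Constants may depend on $(s,B)$ in that case, and are universal otherwise.

### 3.1 Anchors and shortlists

Fix a cap $M\ge2^{12}$ and a penalty $0<\lambda\le M^{-j}$. The algorithm collects three batches of $\lfloor n/3\rfloor$ comparisons from designs $\Lambda_1,\Lambda_2,\Lambda_3$. Let $\hat r_i$ be the maximum likelihood estimate from the first $i$ batches.

We describe the designs at a fixed prompt. Attach an independent mark $\xi\sim\mathrm{Unif}(0,1)$ to each response, and let $\mu$ be the law of a marked response from $\pi_0(\cdot\mid x)$. The rank
$$
u_i(y)=\mu(\hat r_i>\hat r_i(y))+\xi\,\mu(\hat r_i=\hat r_i(y))
$$
is uniform under $\mu$, and $u_i(y)\le u_i(y')$ implies $\hat r_i(y)\ge\hat r_i(y')$.

The first design is always $\Lambda_1=\mu\otimes\mu$. For $k=1$, take $\Lambda_2=\Lambda_3=\Lambda_1$. For $k\ge2$, define the *anchor set* $A$ and the second design by
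$$
a=M^{-\kappa/2},\qquad A=\{u_1\le a\},\qquad \Lambda_2=\mu\otimes\mu_A .
$$
The third design is supported on a *shortlist* $T$.

- **Three rounds.** Take $T=\{u_2\le3a\}$ and $\Lambda_3=\mu_T\otimes\mu_T$.
- **Two rounds.** Take $b=M^{-\beta}$ and $T=\{u_1\le b\}$. If $s=1$, draw both responses independently with density $\nu=\mathbf 1_T/(2\sqrt{bu_1})$ relative to $\mu$. If $s<1$, take $\Lambda_3=\frac12\mu_T\otimes\mu_A+\frac12\mu_{A'}\otimes\mu_{A'}$, where $A'=\{u_1\le4a\}$.

For $k=2$, the last two batches depend only on $\hat r_1$, so they form a single round.

The output is $\hat\pi=\hat L\pi_0$, where
$$
\hat L(x,y)=M\wedge\Bigl(\frac{\hat r_3(x,y)-t(x)}{\lambda}\Bigr)_+^{1/j}. \tag{4}
$$
The threshold $t(x)$ makes $\int\hat L\,d\mu=1$, and exists by bounded convergence. This is a capped Rényi-regularized policy of order $1+j$.

### 3.2 An oracle inequality

**Theorem 3 (Gold regret).** Let $n\ge3$, $\gamma=\log|\mathcal R|/n$ and $\mathbb E_{\pi_0}|r|<\infty$. For every $R\ge1$ and every policy $\pi$ with $\mathbb E_\pi|r|<\infty$,
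$$
\begin{aligned}
J(\pi)-\mathbb EJ(\hat\pi)\lesssim{}&\lambda\,\mathbb E_\pi(L_\pi\wedge M)^j+\frac\gamma\lambda+R\bigl\{\gamma M^\kappa+\mathbb P_\pi(L_\pi>M/4)\bigr\}\\
&+\mathbb E_{\pi_0}\bigl[(M+L_\pi)(|r|-R)_+\bigr].
\end{aligned}
$$

The theorem is informative for bounded rewards too. Let $|r|\le R$, $k=3$ and $0<\gamma\le1$.

- Against $\Pi_2(C)$, the choice $M=1/\lambda=2^{12}\sqrt{C/\gamma}$ gives regret $O(R\sqrt{C\gamma})$. This is the $\chi^2$ rate of Huang et al. (2025a), with two extra rounds in place of the exponential factor.
- Against policies with $L_\pi\le C$, the choice $M=2^{12}C$, $\lambda=\sqrt{\gamma/C}\wedge M^{-1}$ gives regret $O(\sqrt{C\gamma}+RC\gamma)$. The reward range leaves the leading term altogether.

The core of the proof is a deterministic statement about one prompt. Its total prediction error is
$$
\mathcal E=\sum_{1\le l\le i\le3}\int h_{\hat r_i}^2\,d\Lambda_l .
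$$

**Lemma 4 (From prediction error to reward).** For every probability density $L^*\le M/2$ relative to $\mu$ and every $R\ge1$,
$$
\int r(L^*-\hat L)\,d\mu\le\lambda\int (L^*)^{1+j}d\mu+K\Bigl(\frac1\lambda+RM^\kappa\Bigr)\mathcal E+2M\int(|r|-R)_+\,d\mu .
$$

For three rounds, the argument has two cases. The weight (4) varies only within a reward window of length one. If an anchor lies near that window, comparisons with it are informative and the second batch suffices. If it lies far below, only responses that clearly beat it matter. These have mass $O(M^{-1/2})$, and the second batch locates them. The third batch then samples each pair of them about $M$ times more often than $\mu\otimes\mu$ does.

## 4 The Minimax Cost of Alignment under Sub-Weibull Rewards

### 4.1 The round hierarchy

Set $s=1$ if $\theta<1$, and $s=\sigma\wedge1$ if $\theta=1$. Write $\ell=\log(C/\varepsilon)$ and
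$$
\Psi_k(R)=\frac{C^{j_k}}{\varepsilon^2}+C^{\kappa_k}\Bigl(\frac R\varepsilon\Bigr)^{1+\frac{\kappa_k}{\alpha-1}} .
$$

**Theorem 5 (Minimax number of comparisons).** Fix $1<\alpha<\infty$, $\theta>0$ and $\sigma>0$. There is $K=K(\alpha,\theta,\sigma)$ such that the following holds for all $C\ge K$, $0<\varepsilon\le1/K$, $d\ge K\ell$ and $k\in\{1,2,\dots,\infty\}$.

1. If $\theta<1$, then
$$
\frac d{K\ell}\,\Psi_k(\ell^{1/\theta})\le n_k\le Kd\,\Psi_k(\ell^{1/\theta}).
$$
2. If $\theta=1$, then
$$
\frac d{K\ell}\,\Psi_k(1)\le n_k\le Kd\,\Psi_k(\ell).
$$
3. If $\theta>1$, then for every $\delta>0$ there is $K_\delta=K_\delta(\alpha,\theta,\sigma)$ with
$$
\frac d{K\ell}\,\Psi_3(1)\le n_k\le K_\delta(C/\varepsilon)^\delta\,d\,\Psi_3(1).
$$

For $\theta\le1$ we have $\kappa_1>\kappa_2>\kappa_3=\kappa_\infty$. Each of the first three rounds therefore matters polynomially, and later rounds do not.

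The theorem also separates two roles of the Rényi order. The order used by the *algorithm* need not be matched to $\alpha$: with two or more rounds, order two with a cap attains the bound for every $\alpha$. The order of the *competitors* determines the rate. Up to logarithms, $n_k$ scales as $\varepsilon^{-2}$ exactly when $\alpha\ge1+\kappa_k$. For $\theta<1$ these critical orders are $3$, $7/3$ and $2$.

### 4.2 Why two rounds fail under heavy tails

**Example 1 (Hard instances).** Let $N$ be prime and let $\pi_0$ be uniform on $\mathbb F_N$. There are $D$ hard prompts, each of probability $q/D$. One further prompt carries the remaining mass and has zero reward. At each hard prompt, independently, draw the reward as follows. In every case $y_1$ is the best response, by a margin $\eta>0$.

- For $k\ge3$, a uniform response $y_1$ has reward $\eta$. All other rewards are zero.
- For $k=1$, a uniform ordered pair of distinct responses $(y_1,y_2)$ has rewards $(W_1+\eta,W_1)$, where $W_1=s\log(N/12)$. All other rewards are zero.
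- For $k=2$, let $N'=\lfloor N^{1-\beta}\rfloor$. Draw a decoy set $Z=\{\zeta_0+i\zeta_1:1\le i\le N'\}$, with $\zeta_0\in\mathbb F_N$ and $\zeta_1\in\mathbb F_N\setminus\{0\}$ independent and uniform. A uniform ordered pair of distinct elements $(y_1,y_2)$ of $Z$ has rewards $(W_1+\eta,W_1)$. The rest of $Z$ has reward $W_0=s\log(N/(2N'))$, and all other rewards are zero.

Each construction uses at most $N^{4D}$ reward functions.

In the decoy instance, the first round cannot distinguish $y_1$ and $y_2$ from the rest of $Z$. The set $Z$ is then too large for the second round to order them.

**Lemma 6.** Let $m=nq/D$ and $\bar\eta=\eta\wedge1$. There are $c,N_0>0$, depending only on $s$, such that the following holds for $N\ge N_0$. Suppose that $m\bar\eta^2\le cN^{\kappa_k}$ if $k\ne2$, or that $m\le cN^{\kappa_2}$ if $k=2$. Then every $k$-round learner has $\mathbb E\,\hat\pi(y_1\mid x)\le3/4$ at each hard prompt, where the expectation includes the random reward.

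**Remark.** With $q=1$ and $N\le C$, the policy that always selects $y_1$ has $L_\pi\le C$. So for $\theta\le1$ and a fixed small $\varepsilon$, the exponents $\kappa_k$ are also sharp when the Rényi constraint is imposed at every prompt.

### 4.3 Why a fixed Rényi trust region fails

The cap in (4) grows as $\varepsilon$ decreases, so the output may leave the ball with which it competes. Under heavy tails this is unavoidable.

**Theorem 7.** Fix $0<\theta<1$, $\sigma>0$, $1<\alpha<\infty$ and $1<C\le C'<\infty$. There are constants $I$ and $K$ with the following property. For all large $n$, there is an instance with one prompt and $I$ rewards satisfying (1), on which every learner with $n$ comparisons, unlimited rounds and output in $\Pi_\alpha(C')$ has
$$
\max_{r\in\mathcal R}\Bigl\{\sup_{\pi\in\Pi_\alpha(C)}J(\pi)-\mathbb EJ(\hat\pi)\Bigr\}\ge\exp(-K\log^\theta n).
$$

In particular, solving the Rényi-constrained problem of Zhang et al. (2026a) to gold accuracy $\varepsilon$ takes $\exp(\Omega(\log^{1/\theta}(1/\varepsilon)))$ comparisons in the worst case. By Theorem 5, matching its value takes only polynomially many. Dividing a fixed budget among rare responses requires the sizes of large reward gaps, while comparisons reveal little more than their signs.

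## 5 Conclusions and Discussions

The reward tail determines the worst-case value of iterating RLHF under a Rényi budget. For $\theta>1$, iteration saves only subpolynomial factors. For $\theta\le1$, three rounds are needed: one to find anchors, one to screen responses against them, and one to compare the survivors. Those rounds remove the cost of the tail up to logarithms.

The analysis assumes a realizable Bradley–Terry model. It counts labels only, treating maximum likelihood and integrals under $\pi_0$ as available. The bounds leave a gap of one logarithm for $\theta<1$ and a polylogarithmic gap for $\theta=1$. Closing these gaps and allowing misspecified rewards remain open.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We have $\varphi'(u)=1/(4\cosh(u/2))$, so
$$
\tfrac14e^{-|u|/2}\le\varphi'(u)\le\tfrac12e^{-|u|/2}. \tag{5}
$$
Since $4\sqrt e<7$, we get $\varphi'\ge e^{-|v|/2}/7$ on $[v,v+1]$. Let $g=\operatorname{clip}(r(y)-r(y')-v)$. If $g>0$, the interval between the two gaps contains $[v,v+g]$. Integrating $\varphi'$ over it proves both claims. ∎

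### A.2 Proof of Lemma 2

Let $p_{f,i}$ be the probability that $f$ assigns to the $i$th observed label, and let $H_i(f)=\frac1{147}\int h_f^2\,d(\rho\otimes\Lambda_i)$. Since $\cos u\le1-u^2/3$ on $[0,\pi/2]$,
$$
\mathbb E\Bigl[\sqrt{p_{f,i}/p_{r,i}}\Bigm|\text{past}\Bigr]=\int\cos(h_f/7)\,d(\rho\otimes\Lambda_i)\le e^{-H_i(f)} .
$$
Thus $Z_f=\prod_{i\le m}e^{H_i(f)}\sqrt{p_{f,i}/p_{r,i}}$ has mean at most one. The likelihood of $\hat r$ is at least that of $r$, so $\sum_iH_i(\hat r)\le\log\sum_{f\in\mathcal R}Z_f$. Take expectations and apply Jensen's inequality. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

Write $\hat r=\hat r_3$ and $h_i=h_{\hat r_i}$. Let $\|\cdot\|$ be the $L^2(\mu)$ norm, and put $V=\int\{(L^*)^{1+j}+\hat L^{1+j}\}\,d\mu$. For $L\in\{L^*,\hat L\}$, the cap and Jensen's inequality under $L\,d\mu$ give
$$
\|L\|^2\le M,\qquad \|L\|^j\le\sqrt V. \tag{6}
$$

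**Step 1: A coupling.** Let $S=\{\hat L=M\}$, so that $\mu(S)\le1/M$. Define $g=L^*\mathbf 1_{S^c}$ and $g'=\hat L-L^*\mathbf 1_S$. Then $0\le g\le L^*$, $0\le g'\le\hat L$ and $g-g'=L^*-\hat L$. Both have integral $m=1-\int_SL^*d\mu\in[1/2,1]$. The measure
$$
Q(dy,dy')=m^{-1}g(y)g'(y')\,\mu(dy)\mu(dy')
$$
has mass at most one and marginal densities $g$ and $g'$. Its density is at most $2L^*(y)\hat L(y')\le M^2$.

Under $Q$ we have $\hat L(y)<M$ and $\hat L(y')>0$. Hence (4) gives
$$
\hat r(y)-t\le\lambda\hat L(y)^j,\qquad \hat r(y')-t\ge\lambda\hat L(y')^j. \tag{7}
$$
Put
$$
\Delta=\lambda\hat L(y)^j-\lambda\hat L(y')^j\in[-1,1],\qquad G=(r(y)-r(y')-\Delta)_+,\qquad \bar G=G\wedge1 .
$$
Then $\int r(L^*-\hat L)\,d\mu\le\int(\Delta+G)\,dQ$. By Young's inequality,
$$
\int\Delta\,dQ=\lambda\int\hat L^j(L^*-\hat L)\,d\mu\le\frac\lambda{1+j}\int\{(L^*)^{1+j}-\hat L^{1+j}\}\,d\mu .
$$
Since $G\le|r(y)|+|r(y')|+1$, we also have
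$$
\int G\,dQ\le\int\bar G\,dQ+3R\,Q(G>1)+2M\int(|r|-R)_+\,d\mu .
$$

Call a set $\mathcal P$ of pairs *controlled* if
$$
\int_{\mathcal P}\bar G\,dQ\lesssim\sqrt{\mathcal EV}+M^\kappa\mathcal E
\qquad\text{and}\qquad
\int_{\mathcal P}\bar G^2\,dQ\lesssim M^\kappa\mathcal E .
$$
We have $Q(G>1)\le\int\bar G^2dQ$ and $K\sqrt{\mathcal EV}\le\lambda V/(1+j)+K^2\mathcal E/\lambda$. So the lemma follows once the set of all pairs is controlled.

Any set of $Q$-measure $O(M^\kappa\mathcal E)$ is controlled. We may therefore assume
$$
\mathcal E\le c_0M^{-\kappa} \tag{8}
$$
for a sufficiently small constant $c_0\le1/16$. The implied constants below do not depend on $c_0$.

**Step 2: Direct and anchored comparisons.** By (7), $\hat r(y)-\hat r(y')\le\Delta$. Lemma 1 gives
$$
\bar G\le2h_3(y,y'). \tag{9}
$$

Next take any $z\notin S$, and put $w(z)=t-\hat r(z)>-1$. By (7),
$$
\hat r(y)-\hat r(z)\le w(z)+\lambda\hat L(y)^j,\qquad \hat r(z)-\hat r(y')\le-w(z)-\lambda\hat L(y')^j .
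$$
The right-hand sides sum to $\Delta$, and each has absolute value at most $w(z)+3$. Lemma 1 and the subadditivity of clip give
$$
\bar G\le5e^{w(z)/2}\{h_3(y,z)+h_3(y',z)\}. \tag{10}
$$
If $\|h_3(\cdot,z)\|^2\le4\mathcal E$, it follows that
$$
\int\bar G\,dQ\lesssim e^{w(z)/2}\sqrt{\mathcal E}\,(\|L^*\|+\|\hat L\|),\qquad \int\bar G^2dQ\lesssim e^{w(z)}M\mathcal E. \tag{11}
$$

**Step 3: One round.** If $s=1$, then $j=\kappa=2$. By (9), Cauchy–Schwarz and (6),
$$
\int\bar G\,dQ\le4\sqrt{\mathcal E}\,\|L^*\|\|\hat L\|\le4\sqrt{\mathcal EV},\qquad \int\bar G^2dQ\le4M^2\mathcal E,
$$
as required.

For $s<1$ we record two consequences of (3), which Step 7 also uses. Markov's inequality gives
$$
\mu\bigl(|r|>s\log(4B/p)\bigr)\le p/4\qquad(0<p\le1). \tag{12}
$$
First, there is a response $z_0$ with
$$
z_0\notin S,\qquad |r(z_0)|\le s\log(4B),\qquad \|h_1(\cdot,z_0)\|^2+\|h_3(\cdot,z_0)\|^2\le4\mathcal E, \tag{13}
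$$
because these conditions fail with $\mu$-probability at most $1/M$, $1/4$ and $1/4$.

Second, fix $z$ and $p$, and set $v=s\log(4B/p)-r(z)+1$. Then
$$
w(z)>v\ge0\ \Longrightarrow\ h_3^2(\cdot,z)\ge e^{-v}\text{ on }\{\hat L>0\},\text{ outside a set of mass at most }p/4. \tag{14}
$$
Indeed, $\hat L(y')>0$ gives $\hat r(z)-\hat r(y')\le-v$. Outside the set in (12), $r(z)-r(y')\ge-v+1$, so Lemma 1 applies.

Now let $k=1$. Take $z=z_0$ and $p=\mu(\hat L>0)\ge\|\hat L\|^{-2}\ge1/M$. Then $v\ge1$ and $e^v\lesssim p^{-s}$. If $w(z_0)>v$, then (14) gives $\mathcal E\gtrsim p^{1+s}\ge M^{-\kappa}$, contradicting (8). Hence $e^{w(z_0)}\lesssim\|\hat L\|^{2s}\le M^s$. Since $j=\kappa=1+s$, (11) and (6) show that all pairs are controlled.

**Step 4: Choosing an anchor.** From now on $k\ge2$. Thus $j=1$, $\kappa\le4/3$ and $a^2=M^{-\kappa}$. For $k=2$ we also have $b/a\ge M^{1/6}\ge4$. Consider these conditions on $z\in A$:

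- (a) $z\notin S$;
- (b) $\|h_2(\cdot,z)\|^2+\|h_3(\cdot,z)\|^2\le4\mathcal E$;
- (c) $\mu(r>r(z)+1)\le2a$.

Under $\mu_A$, condition (a) fails with probability at most $1/(Ma)\le1/16$. Condition (b) fails with probability at most $1/4$, by the definition of $\Lambda_2$.

If (c) fails, responses $y\notin A$ of mass at least $a$ have $r(y)>r(z)+1$. They also have $\hat r_1(y)\le\hat r_1(z)$, so $h_1^2(y,z)\ge1$. Therefore (c) fails with $\mu_A$-probability at most $\mathcal E/a^2\le1/16$.

When $k=2$ and $s<1$, we also require

- (d) $\int h_3^2(y,z)\,\mu_T(dy)\le8\mathcal E$ and $r(z)\le s\log(4B/a)$.

Each part of (d) fails with probability at most $1/4$, by the definition of $\Lambda_3$ and by (12). The total failure probability is at most $7/8$. Fix a $z$ satisfying all the required conditions.

If $w(z)\le5$, then (11) finishes the proof. Assume $w(z)>5$, and define
$$
H=\{r>r(z)+3\},\qquad U=\{\hat L>0,\ r\le r(z)+4\}.
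$$
For $y'\in U$ we have $\hat r(z)-\hat r(y')\le-5$ and $r(z)-r(y')\ge-4$. Lemma 1 and (b) give $\mu(U)\lesssim\mathcal E$, so the pairs with $y'\in U$ are controlled.

For the remaining pairs under $Q$, we have $r(y')>r(z)+4$. Then $y'\in H$, and $G=0$ unless $y\in H$. It is therefore enough to prove that
$$
\mu(H\setminus T)\lesssim M^{\kappa-1}\mathcal E
\qquad\text{and}\qquad
(H\cap T)^2\text{ is controlled}. \tag{15}
$$

**Step 5: Three rounds.** Let $T_0=\{\hat r_2>\hat r_2(z)+2\}$. By Lemma 1 at the levels $2$ and $-2$, we have $h_2^2(\cdot,z)\ge e^{-2}$ on $H\setminus T_0$ and on $T_0\cap\{r\le r(z)+1\}$. By (b), both sets have mass at most $4e^2\mathcal E$. Hence (c) and (8) give
$$
\mu(T_0)\le2a+4e^2\mathcal E\le3a .
$$
Since $T_0$ is an upper level set of $\hat r_2$, this implies $T_0\subseteq T$. The first part of (15) follows.

For the second part, consider any set $F$ with $\mu(F)\le4M^{-1/2}$ and $\Lambda_3\ge\frac12\mu_F\otimes\mu_F$. Then $\int_{F^2}h_3^2\,d(\mu\otimes\mu)\le32\mathcal E/M$. By (9) and (6),
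$$
\int_{F^2}\bar G\,dQ\lesssim\|L^*\|\|\hat L\|\sqrt{\mathcal E/M}\le\sqrt{\mathcal EV},\qquad \int_{F^2}\bar G^2dQ\lesssim M\mathcal E. \tag{16}
$$
Taking $F=T$ completes the case $k=3$.

**Step 6: Two rounds with $s=1$.** Here $a=M^{-2/3}$, $b=M^{-1/3}$ and $\kappa=4/3$.

Fix $y\in H$. By (c), responses $y''$ of mass at least $(u_1(y)-2a)_+$ satisfy both $u_1(y'')<u_1(y)$ and $r(y'')\le r(z)+1$. Each has $h_1^2(y,y'')\ge1$. Therefore
$$
\int_H(u_1-2a)_+\,d\mu\le\mathcal E. \tag{17}
$$
Since $b\ge4a$, we obtain $\mu(H\setminus T)\le2\mathcal E/b=2M^{\kappa-1}\mathcal E$.

Let $F=H\cap T$ and $L\in\{L^*,\hat L\}$. Use $\sqrt{u_1}\le\sqrt{2a}+\sqrt{(u_1-2a)_+}$, then Cauchy–Schwarz, (17) and $\int L^4d\mu\le M^3$. This gives
$$
\int_F\frac{L^2}\nu\,d\mu\le2\sqrt{2ab}\,\|L\|^2+2\sqrt{bM^3\mathcal E}\lesssim\sqrt V+M^{4/3}\sqrt{\mathcal E}.
$$
By (9) and Cauchy–Schwarz with respect to $\Lambda_3$,
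$$
\int_{F^2}\bar G\,dQ\le4\sqrt{\mathcal E}\Bigl(\int_F\frac{(L^*)^2}\nu\,d\mu\int_F\frac{\hat L^2}\nu\,d\mu\Bigr)^{1/2}\lesssim\sqrt{\mathcal EV}+M^{4/3}\mathcal E .
$$
Finally, $\nu\ge1/(2b)$ on $T$, so $\int_{F^2}\bar G^2dQ\lesssim M^2b^2\mathcal E=M^{4/3}\mathcal E$. This proves (15).

**Step 7: Two rounds with $s<1$.** By (c) and (12), $r(z)\ge-1-s\log(4B)$. Fix $y\in H$ with $u=u_1(y)>4a$. With $z_0$ from (13), put
$$
\tau=(r(z)+1)\wedge s\log(4B/u),\qquad v_0=\tau+1-r(z_0).
$$
Since $\tau$ is bounded below and $r(z_0)$ is bounded,
$$
e^{|v_0|}\lesssim e^\tau\lesssim e^{r(z)}\wedge u^{-s}.
$$
By (c) and (12), the set $\{u_1<u,\ r\le\tau\}$ has mass at least $u/2$.

Suppose that $\hat r_1(y)-\hat r_1(z_0)>v_0$. Then every $y''$ in this set satisfies $\hat r_1(z_0)-\hat r_1(y'')\le-v_0$ and $r(z_0)-r(y'')\ge-v_0+1$. Lemma 1 and (13) would give $\mathcal E\gtrsim u^{1+s}\ge a^2$, contradicting (8).

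Hence $\hat r_1(y)-\hat r_1(z_0)\le v_0$. Since $y\in H$, we also have $r(y)-r(z_0)\ge v_0+1$. By Lemma 1,
$$
h_1^2(y,z_0)\gtrsim\max\{e^{-r(z)},u_1(y)^s\}\qquad(y\in H\setminus A').
$$
Integrating and using (2), we obtain
$$
\mu(H\setminus A')\lesssim e^{r(z)}\mathcal E,\qquad \mu(H\setminus T)\lesssim b^{-s}\mathcal E=M^{\kappa-1}\mathcal E. \tag{18}
$$

Now let $v=s\log(4BM)-r(z)+1$, which is at least one by (d). We claim that
$$
\int_{T^2}\bar G^2dQ\lesssim e^vMb\,\mathcal E. \tag{19}
$$
If $w(z)\le v$, this follows from (10) and (d). Otherwise apply (14) with $p=1/M$. The set $\{\hat L>0\}$ has mass at least $1/M$. Its part outside $T$ has mass at most $\mu(U)+\mu(H\setminus T)\le1/(4M)$, by (18) and (8). So $h_3^2(\cdot,z)\ge e^{-v}$ on a subset of $T$ of mass at least $1/(2M)$. Then (d) gives $16e^vMb\,\mathcal E\ge1$, and (19) holds because its left side is at most one.

The square $(A')^2$ is controlled by (16). Let $\mathcal P=(H\cap T)^2\setminus(A')^2$. By (18), $Q(\mathcal P)\lesssim Me^{r(z)}\mathcal E$. Cauchy–Schwarz, (19) and (2) give
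$$
\int_{\mathcal P}\bar G^2dQ\le\int_{\mathcal P}\bar G\,dQ\lesssim M\mathcal E\sqrt{b\,e^{v+r(z)}}\lesssim M^{1+(s-\beta)/2}\mathcal E=M^\kappa\mathcal E .
$$
This proves (15) in the last case. ∎

### B.2 Proof of Theorem 3

Let $q(x)=\pi(L_\pi>M/4\mid x)$ and $L^*=L_\pi\mathbf 1\{L_\pi\le M/4\}+q(x)$. At every prompt, $L^*$ is a probability density bounded by $M/2$. Convexity gives
$$
\mathbb E_{\pi_0}(L^*)^{1+j}\le2^j\bigl\{\mathbb E_\pi[L_\pi^j;\,L_\pi\le M/4]+\mathbb P_\pi(L_\pi>M/4)\bigr\}\le4\,\mathbb E_\pi(L_\pi\wedge M)^j .
$$
Splitting $|r|$ at level $R$ gives
$$
J(\pi)-\mathbb E_{\pi_0}[L^*r]\le2R\,\mathbb P_\pi(L_\pi>M/4)+\mathbb E_{\pi_0}[(1+L_\pi)(|r|-R)_+].
$$
Lemma 2, applied after each batch, gives $\mathbb E\int\mathcal E\,d\rho\lesssim\gamma$. Integrate Lemma 4 over prompts, take expectations and combine these bounds. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 6

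Fix a hard prompt $x$ and reveal the rewards at all other prompts to the learner. The number of comparisons at $x$ is at most the number of its occurrences, which has mean $m$.

**Case $k\ge3$.** We use the standard bandit argument (Auer et al., 2002). Let $P_y$ be the law of the transcript when $y_1=y$, and $P_\circ$ its law when all rewards at $x$ vanish. Let $m_y$ be the expected number, under $P_\circ$, of comparisons at $x$ that involve $y$. Then $\sum_ym_y\le2m$.

The two experiments can be coupled until $y$ is queried, so $\mathrm{TV}(P_\circ,P_y)\le m_y\wedge1$. Each query of $y$ contributes at most $\log\cosh(\eta/2)\le\eta^2/8$ to $\mathcal D_{\mathrm{KL}}(P_\circ\|P_y)$. With Pinsker's inequality, these two bounds give $\mathrm{TV}(P_\circ,P_y)\le\bar\eta\sqrt{m_y}$. Hence
$$
\mathbb E\,\hat\pi(y_1\mid x)\le\frac1N+\bar\eta\sqrt{\frac{2m}N}\le\frac34 .
$$

**Case $k=2$.** For large $N$ we have $0\le W_0\le W_1$. Consider a modified experiment in which the first-round labels at $x$ are generated from the reward $W_0\mathbf 1_Z$.

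Two fixed distinct responses both lie in $Z$ with probability $N'(N'-1)/(N(N-1))$. So with probability at most $4N'/N^2$, both lie in $Z$ and at least one lies in $\{y_1,y_2\}$. With probability at most $4/N$, one lies in $\{y_1,y_2\}$ and the other lies outside $Z$. In that case the modification changes the label probability by at most $e^{-W_0}$. In all other cases it changes nothing.

The first-round pairs are independent of the reward. By (2), the joint laws of the reward and the transcript in the two experiments differ in total variation by at most
$$
m\bigl(4N'/N^2+4e^{-W_0}/N\bigr)\lesssim mN^{-1-s\beta}=mN^{-\kappa_2}. \tag{20}
$$

In the modified experiment, given $Z$, the first-round transcript and the second-round pairs are independent of $(y_1,y_2)$. Condition on all of these and on the unordered pair $\{y_1,y_2\}$. The two orientations are equally likely, and each gives a product law for the second-round labels.

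Let $\delta_i$ be the difference between the values of $\varphi$ at the $i$th reward gap under the two orientations. The affinity of the product laws is $\prod_i\cos\delta_i$, so
$$
\mathrm{TV}^2\le1-\prod_i\cos^2\delta_i\le\sum_i\delta_i^2 .
$$
By (5), $|\delta_i|\le2\bar\eta$ if the $i$th pair is $\{y_1,y_2\}$. If it contains exactly one of these responses, $|\delta_i|\le\bar\eta e^{-(W_1-W_0)/2}$. Otherwise $\delta_i=0$. Thus
$$
\mathbb E\,\mathrm{TV}^2\le m\bar\eta^2\Bigl(\frac8{N'(N'-1)}+\frac{4e^{W_0-W_1}}{N'}\Bigr)\lesssim m\bar\eta^2(N')^{-1-s}. \tag{21}
$$
By (2), this is $O(mN^{-\kappa_2})$. In the modified experiment, $\mathbb E\,\hat\pi(y_1\mid x)\le(1+\mathbb E\,\mathrm{TV})/2$. Adding (20) and taking $c$ small proves the claim.

**Case $k=1$.** The pairs are independent of $(y_1,y_2)$. So (21) applies directly with $Z=\mathbb F_N$, $N'=N$ and $W_0=0$. It gives $\mathbb E\,\mathrm{TV}^2\lesssim m\bar\eta^2N^{-\kappa_1}$, and the claim follows in the same way. ∎

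### C.2 Proof of Theorem 5

Constants may depend on $(\alpha,\theta,\sigma)$.

**Step 1: Upper bounds.** Since $n_k$ is nonincreasing in $k$, assume $k\le3$. First let $\theta\le1$. If $s<1$, then $\theta=1$ and $s=\sigma$, so (3) holds with $B=2$. For a large constant $K_1$, choose
$$
R=K_1\ell^{1/\theta},\qquad M=C(R/\varepsilon)^{1/(\alpha-1)},\qquad \lambda=\frac\varepsilon{C^j}\wedge\frac1{RM^\kappa},\qquad n=\Bigl\lceil\frac d{\lambda\varepsilon}\Bigr\rceil .
$$
Then $n\lesssim d\,\Psi_k(\ell^{1/\theta})$. Also $\lambda\le M^{-j}$, because $j\le\kappa$.

Let $\pi\in\Pi_\alpha(C)$. We bound each term of Theorem 3.

- The choice of $n$ gives $\gamma/\lambda\le\varepsilon$ and $R\gamma M^\kappa\le\varepsilon$.
- Markov's inequality gives $R\,\mathbb P_\pi(L_\pi>M/4)\le4^{\alpha-1}\varepsilon$.
- If $j\le\alpha-1$, then $\mathbb E_\pi(L_\pi\wedge M)^j\le C^j$. Otherwise it is at most $M^{j-\alpha+1}C^{\alpha-1}=M^j\varepsilon/R$. In both cases its product with $\lambda$ is at most $\varepsilon$.
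- Let $\alpha'=\alpha/(\alpha-1)$. By Hölder's inequality and (1), the last term is at most $2M\|(|r|-R)_+\|_{L^{\alpha'}(\rho\otimes\pi_0)}\lesssim Me^{-cR^\theta}$. This is $O(\varepsilon)$ for large $K_1$.

The regret is therefore $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant proves the upper bounds in parts 1 and 2.

If $\theta>1$, then (1) implies (3) for every $s\in(0,1)$, with $B=B(s,\theta,\sigma)$. The same calculation, with $k=1$ and $s$ small in terms of $\delta$ and $\alpha$, proves the upper bound in part 3.

**Step 2: Admissibility of Example 1.** Let $\theta=1$ and $\eta\le s$. Since $s\le\sigma$, the expectation in (1) is at most
$$
1+\frac{N'}Ne^{W_0/s}+\frac2Ne^{(W_1+\eta)/s}\le1+\frac12+\frac e6<2 .
$$
The decoy term is absent when $k\ne2$.

Let $\theta<1$ and $\eta\le\frac\sigma4\log^{1/\theta}N$. For large $N$ we have $W_1+\eta\le\frac\sigma2\log^{1/\theta}N$. The expectation in (1) is then at most
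$$
1+\frac{N'}Ne^{(W_0/\sigma)^\theta}+2N^{2^{-\theta}-1}=1+o(1).
$$

For $\theta>1$ we use only the construction for $k\ge3$, which applies to every learner. It satisfies (1) when $\eta\le1$ and $N$ is large.

In all cases, take $D=\lfloor d/(4\log N)\rfloor$, so that $\log|\mathcal R|\le d$. Below we always have $\log N\lesssim\ell$, and hence $D\gtrsim d/\ell$.

**Step 3: Lower bounds.** Let $\pi^*$ select $y_1$ at hard prompts and follow $\pi_0$ elsewhere. Then
$$
\mathbb E_{\pi^*}L_{\pi^*}^{\alpha-1}=1-q+qN^{\alpha-1}.
$$
Under the hypothesis of Lemma 6, the average regret against $\pi^*$ is at least $q\eta/4$. We make two choices with $q\eta=5\varepsilon$. A successful learner must violate that hypothesis for both.

First take $q=1$, $\eta=5\varepsilon$ and a prime $N\in[C/2,C]$. Then $\pi^*\in\Pi_\alpha(C)$. Use the one-round construction if $k=1$, and the construction for $k\ge3$ otherwise. This gives
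$$
n_k\gtrsim\frac d\ell\cdot\frac{C^{j_k}}{\varepsilon^2}.
$$

Next take $\eta=c_1\ell^{1/\theta}$ if $\theta<1$, $\eta=s$ if $\theta=1$, and $\eta=1$ if $\theta>1$. Let $q=5\varepsilon/\eta$, and choose a prime $N\in[N_*/2,N_*]$, where $N_*=C(2q)^{-1/(\alpha-1)}$. Since $C^{\alpha-1}\ge2$, we again have $\pi^*\in\Pi_\alpha(C)$.

For small $\varepsilon$ we have $2q\le\sqrt\varepsilon$. Hence $\log N\ge c_\alpha\ell$, with $c_\alpha$ independent of $c_1$. A small $c_1$ therefore meets the restriction in Step 2. Lemma 6 gives
$$
n_k\gtrsim\frac{DN^{\kappa_k}}q\gtrsim\frac d\ell\,C^{\kappa_k}\Bigl(\frac\eta\varepsilon\Bigr)^{1+\frac{\kappa_k}{\alpha-1}} .
$$
For $\theta>1$, both displays are read with $j_k=\kappa_k=1$. Together they prove the stated lower bounds. ∎

### C.3 Proof of Theorem 7

Let $\alpha'=\alpha/(\alpha-1)$. A policy lies in $\Pi_\alpha(C)$ exactly when $\|L_\pi\|_{L^\alpha(\pi_0)}\le C^{1/\alpha'}$. Put $c=1\wedge(C^{1/\alpha'}-1)$ and $K_0=(C')^{1/\alpha'}$. Choose an integer $I$ with $2K_0I^{-1/\alpha}\le c/4$, and set
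$$
\Gamma=2^{I+3}K_0/c,\qquad W=2\log n,\qquad \delta=\exp\bigl\{-\bigl(W(I+\Gamma)/\sigma\bigr)^\theta\bigr\}.
$$
The responses are $0,1,\dots,I$, with $\pi_0(i)=(\delta2^{-i})^{\alpha'}$ for $i\ge1$. The rewards are
$$
r_l(i)=W\bigl(i+\Gamma\,\mathbf 1\{i\ge l\}\bigr),\qquad l=1,\dots,I.
$$
The nonzero responses have total mass at most $\delta$, so (1) holds.

Generate each label as the sign of the reward gap plus an independent logistic variable. With probability at least $1-2/n$, all $n$ of these variables have absolute value below $W$. On this event the transcript does not depend on $l$. Let $\bar\pi$ be the conditional mean of the output on this event. By convexity, $\bar\pi\in\Pi_\alpha(C')$.

Write $\bar\pi(i)=\delta2^{-i}v_i$ for $i\ge1$. Then $\|v\|_\alpha\le K_0$, and
$$
\frac1I\sum_{l=1}^I\sum_{i\ge l}2^{l-i}v_i\le\frac2I\|v\|_1\le2K_0I^{-1/\alpha}\le\frac c4 .
$$
So some $l$ has $\bar\pi(\{i\ge l\})\le c\delta2^{-l}/4$. Under the reward $r_l$,
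$$
J(\bar\pi)\le W\delta\bigl(2K_0+\Gamma c2^{-l}/4\bigr)\le W\delta\Gamma c2^{-l}/2 .
$$
Outside the event, the output still lies in $\Pi_\alpha(C')$. Its value is therefore at most $W(I+\Gamma)\delta K_0$.

Let $\pi$ select $l$ with probability $c\delta2^{-l}$ and otherwise sample from $\pi_0$. Then $\|L_\pi\|_{L^\alpha(\pi_0)}\le1+c$, so $\pi\in\Pi_\alpha(C)$. Also $J(\pi)\ge W\delta\Gamma c2^{-l}$. Therefore
$$
J(\pi)-\mathbb EJ(\hat\pi)\ge W\delta K_0\Bigl(4-\frac{2(I+\Gamma)}n\Bigr)\ge\delta
$$
for large $n$. Since $\delta=\exp(-K\log^\theta n)$ with $K=(2(I+\Gamma)/\sigma)^\theta$, the theorem follows. ∎
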